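# On the domain of attraction of the Newton vector field of the logarithmic barrier for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton vector field of the primal logarithmic barrier defines a discrete dynamical system that converges to the central path from small neighbourhoods of it. We ask whether the system converges from every point whose iterates remain strictly feasible, and show that it does not. No linear program has a strictly feasible cycle of period $2,\dots,8$, every period from nine onwards occurs for some linear program, and a cycle of period nine can be attracting. Moreover, on a suitable region of a suitable linear program, the ninth iterate of the Newton map approximates any prescribed smooth map of a cube. Finally, for any fixed rational $\theta\in(0,1)$, it is PSPACE-hard to decide whether exact full Newton steps with parameter $\theta\mu$, started at the central point $x(\mu)$, converge to $x(\theta\mu)$. This holds even when all the iterates are promised to be strictly feasible.

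## 1 Introduction

Cartis and Hauser [3] regard a primal interior point method for Linear Programming (LP) as forward Euler applied to the Newton vector field $n_\mu$ of the logarithmic barrier. They show that the domain of attraction of the central point $x(\mu)$ under the map $x\mapsto x+n_\mu(x)$ contains a ball of radius proportional to $\mu$. This domain also contains every strictly feasible point whose Newton decrement is less than one [15]. Farther away, steps damped according to the decrement still converge [10, 14], while a full step may leave the positive orthant [16]. It is natural to ask whether this last event is the only way in which the iteration can fail. If it were, the domain of attraction would be simply the set of points whose iterates all remain strictly feasible.

We show that the answer is negative. The shortest nontrivial cycle has period exactly nine, and cycles exist for every constant rational stepsize $h\in(0,1]$, with shortest period asymptotic to $4/h^2$ (Theorems 3.1 and 3.4). For full steps, a cycle can attract an open set that meets the central path (Theorem 4.3). We then use such a cycle as a clock that drives further variables. The Newton map can thereby imitate any smooth map (Theorem 5.2), and membership of its domain of attraction is PSPACE-hard (Theorem 5.3). Our examples repeat constraints many times and keep the reduction factor $\theta$ independent of the problem size. Hence they are consistent with the polynomial complexity of short-step methods.

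We know of no earlier example of a strictly feasible, nonconvergent orbit of this iteration. Attracting cycles of Newton's method are classical for polynomial equations [6]. In LP, the closest results concern affine scaling, which can be chaotic [2, 4] and can fail for long steps [12]. Cycles of first-order methods are constructed in [9, 13], and we borrow from [9] the idea of prescribing a symmetric cycle and solving linear conditions for the function. Repeated constraints serve as weights in [7]. PSPACE-hardness is known for trajectories of the simplex method [1, 8] and of online gradient descent [5].

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e$ for the vector of ones, and $X$ for $\operatorname{diag}(x)$. Subscripts denote components and superscripts denote iterates. Indices along a cycle of period $p$ are read modulo $p$. All arithmetic is exact.

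## 2 Some preliminary results

Consider the problem
$$\min\ c^\top x\quad\text{subject to}\quad Ax=b,\quad x\ge0. \tag{P}$$
We always assume the *IPM conditions*: $A$ has full row rank, and (P) and its dual are strictly feasible. For $\mu>0$, the function $f_\mu(x)=c^\top x-\mu\sum_i\log x_i$ then has compact level sets on the strictly feasible set, and a unique minimizer $x(\mu)$ there. Its Newton direction is defined by
$$\mu X^{-2}n_\mu(x)+c-\mu X^{-1}e\in\operatorname{range}(A^\top),\qquad An_\mu(x)=0. \tag{2.1}$$
We call $x\mapsto x+n_\mu(x)$ the *Newton map*. An orbit is *feasible* if all its points are strictly feasible. Letting $d:=X^{-1}n_\mu(x)$ and multiplying (2.1) by $n_\mu(x)^\top$, we obtain
$$c^\top n_\mu(x)=\mu\sum_i d_i(1-d_i). \tag{2.2}$$

**Lemma 2.1** *If a feasible orbit of the Newton map satisfies $x^{l+1}\ge x^l/3$ for all large $l$, then it converges to $x(\mu)$.*

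**Proof.** By (2.2), one step decreases $f_\mu$ by $\mu\sum_i\chi(d_i)$, where $\chi(t):=\log(1+t)-t+t^2$. We have $\chi(0)=0$, $\chi'(t)=t(1+2t)/(1+t)$ and $\chi(-2/3)=10/9-\log3>0$. Thus $\chi$ is positive on $[-2/3,\infty)\setminus\{0\}$, and it tends to infinity with $t$. The orbit therefore stays in a level set of $f_\mu$, and $d\to0$ along it. Every limit point is a zero of $n_\mu$, and so equals $x(\mu)$. $\square$

### 2.1 On weighted barriers

Our examples are easier to describe in inequality form. A *barrier* on an affine space is a finite sum $\phi=-\sum_a w_a\log a$. The *constraints* $a$ are affine functions, the *weights* $w_a$ are positive rationals, and the domain $\{y:a(y)>0\text{ for all }a\}$ is nonempty and bounded. We fix affine coordinates and define the *residual*
$$R^h_\phi(y,y^+):=\sum_a w_a\frac{(1+h)a(y)-a(y^+)}{a(y)^2}\nabla a=-h\nabla\phi(y)-\nabla^2\phi(y)(y^+-y). \tag{2.3}$$
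A Newton step of size $h$ takes $y$ to $y^+$ if and only if this residual vanishes. When $h=1$, we write $R_\phi$ for the residual and $y^+=N_\phi(y)$. Differentiating $R_\phi(y,N_\phi(y))=0$ gives
$$DN_\phi(y)=H^{-1}G,\qquad H:=\nabla^2\phi(y),\qquad G:=2\sum_a w_a\frac{a(y^+)-a(y)}{a(y)^3}\nabla a\nabla a^\top. \tag{2.4}$$

Multiplying $\phi$ by a positive integer does not change $N_\phi$, so we may clear the denominators of the weights. We then introduce $w_a$ variables equal to $a(y)$ for each constraint. The map $y\mapsto x$ is affine and injective, and its image has the form $\{Ax=b\}$. It identifies $N_\phi$ with the Newton map of a problem (P) with $c=0$. The IPM conditions hold because the domain is nonempty and bounded.

We can also place any point $y^0$ of the domain on the central path. Given $\theta\in(0,1)$ and a large integer $W$, take the objective
$$L(y):=\nabla\phi(y^0)^\top(y-y^0)/(1-\theta),$$
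and add the constraint $1+L/W$ with weight $W$. The objective is scaled together with the weights when denominators are cleared. Since $\theta L+\phi-W\log(1+L/W)$ is stationary at $y^0$, this point is central for $\mu=1/\theta$. For $\mu=1$, the Newton equation becomes
$$R_\phi(y,y^+)-\frac{L(y^+)/W+(L(y)/W)^2}{(1+L(y)/W)^2}\nabla L=0, \tag{2.5}$$
whose last term vanishes as $W\to\infty$. We refer to this operation as *centring at $y^0$*.

Let $U$ be an open subset of the domain of $\phi$. We say that $y^*$ *converges within $U$* if its orbit tends to the minimizer $\bar y$ of $\phi$, and both the orbit and $\bar y$ lie in $U$.

**Lemma 2.2** *Let $y^*$ converge within $U$.*

*i) There is a compact set $K\subset U$ such that for each $r>0$, some $\tau>0$ has the following property. Every finite or infinite sequence with $\|\tilde y^0-y^*\|\le\tau$ and $\|\tilde y^{l+1}-N_\phi(\tilde y^l)\|\le\tau$ stays in $K$. If it is infinite, it eventually stays within $r$ of $\bar y$.*

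*ii) Fix finitely many affine functions $a$ that are positive on $U$. Add to $\phi$ constraints $a+\epsilon_a$, where $\epsilon_a\ge0$. If their weights are small enough, uniformly in the $\epsilon_a$, then every point close enough to $y^*$ converges within $U$ for the new barrier.*

**Proof.** By (2.4), $DN_\phi(\bar y)=0$. Hence $N_\phi$ at least halves the distance to $\bar y$ on some closed ball in $U$ centred at $\bar y$. The orbit of $y^*$ enters the interior of this ball. Let $K$ be the union of the ball and of small closed balls around the earlier iterates. For small $\tau$, continuity keeps $\tilde y^l$ in these balls until it enters the ball around $\bar y$. Thereafter $\|\tilde y^{l+1}-\bar y\|\le\|\tilde y^l-\bar y\|/2+\tau$, which proves i).

For ii), choose $r$ so that each old constraint and each function $a$ varies by a factor of at most two within distance $r$ of $\bar y$. As the new weights tend to zero, the new Newton map tends to $N_\phi$ uniformly on $K$. Now apply i) and Lemma 2.1. $\square$

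## 3 The periods of feasible cycles

In this section we allow a constant stepsize $h\in(0,1]$, so that
$$x^{l+1}=x^l+h\,n_\mu(x^l), \tag{3.1}$$
and we let $\gamma:=1+h/2$.

**Theorem 3.1** *If (3.1) has a feasible cycle of least period $p>1$, then $p>4/h^2$. If moreover $h=1$, then $p\ge9$.*

**Proof.** Let $r_{ik}:=x_i^{k+1}/x_i^k$. Relation (2.2) gives
$$\sum_i\left[h^2/4-(r_{ik}-\gamma)^2\right]=h\,c^\top(x^{k+1}-x^k)/\mu.$$
The right-hand sides sum to zero over the cycle, and $\prod_k r_{ik}=1$ for each $i$. It is therefore enough to show, for the excluded values of $p$, that $r=e$ is the only minimizer of
$$S(r):=\sum_{k=1}^p(r_k-\gamma)^2\quad\text{subject to}\quad r>0,\quad\prod_k r_k=1.$$
Indeed, $S(e)=ph^2/4$, so all the $r_{ik}$ would then equal one.

A minimizer exists, since the constraint set is closed and $S$ is coercive. The Lagrange conditions say that $r_k(r_k-\gamma)$ is independent of $k$. A minimizer other than $e$ thus takes exactly two values $s<1<t$, with $s+t=\gamma$. Each occurrence of $s$ contributes $t^2>1$ to $S$. This is impossible when $ph^2/4\le1$.

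Now let $h=1$ and $p\le8$. By appending ones to $r$, it suffices to treat $p=8$, where $S(e)=2$. Then $s$ occurs only once, so that
$$s(3/2-s)^7=1,\qquad S=(3/2-s)^2+7s^2=2+8(s-1/8)(s-1/4).$$
Minimality forces $s\in[1/8,1/4]$. However, $s(3/2-s)^7$ is log-concave, and its values $11^7/8^8$ and $5^7/4^8$ at the endpoints both exceed one. This is a contradiction. $\square$

### 3.1 A choice for the periodic points

Let $h$ be rational, let $\nu:=1+2/h$, and let $p\ge\nu^2$ be an integer. Define $z^0,\dots,z^{p-1}\in\mathbb R^p$ by
$$z^k_i:=\gamma^{(i+k)\bmod p},\qquad i=0,\dots,p-1.$$
These points lie in the hyperplane $E:=\{z:e^\top z=e^\top z^0\}$. The function $\gamma z_i-z_{i+1}$ vanishes at $z^k$ unless $i+k\equiv-1$, in which case it is positive. Hence the points are the vertices of the simplex
$$T:=\{z\in E:z_{i+1}\le\gamma z_i\text{ for all }i\}.$$
Let $\phi_0(z):=-\sum_i\log z_i$ on $E$. We say that a vector $g$ *exposes* $z^k$ if $g^\top(z^j-z^k)>0$ for all $j\ne k$.

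**Lemma 3.2** *We have*
$$(p-j)\gamma^j\ge p+\nu,\qquad 1\le j\le p-1. \tag{3.2}$$
*Furthermore, $g_k:=R^h_{\phi_0}(z^k,z^{k+1})$ exposes $z^k$.*

**Proof.** The left-hand side of (3.2) is log-concave in $j$, so it suffices to check the endpoints. Since $\gamma=\nu/(\nu-1)$, the case $j=1$ is equivalent to $p\ge\nu^2$. For $j=p-1$, let $t:=\sqrt p\ge\nu\ge3$. Then $\gamma\ge t/(t-1)$, and
$$(p-1)\log\gamma\ge(t^2-1)\left(\frac1t+\frac1{2t^2}\right)\ge t.$$
As $\exp(t)\ge t+t^2/2+t^3/6\ge t+t^2\ge\nu+p$, (3.2) follows.

All the ratios $z^{k+1}_i/z^k_i$ equal $\gamma$, except for one that equals $\gamma^{1-p}$. Thus (2.3) and (3.2) give
$$g_k^\top(z^{k+j}-z^k)=\frac h2\left[(p-j)\gamma^j+j\gamma^{j-p}-p\right]-(\gamma-\gamma^{1-p})(1-\gamma^{j-p})>\frac{h\nu}2-\gamma=0.\qquad\square$$

The next lemma lets us prescribe the residuals along the cycle. For later use, we work in $E\times\mathbb R^q$, $q\ge0$, with the points $y^k:=(z^k,0)$. Exposing vectors are defined as before. For an affine function $a$ that is positive at all the $y^k$, let $\mathcal R(a)$ be the $p$-tuple of its contributions to $R^h(y^k,y^{k+1})$ when it has weight one.

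**Lemma 3.3** *There is a finite family $\mathcal A_q$ of rational affine functions, positive at all the $y^k$, with the following property. Every rational $p$-tuple $g$ of vectors equals $\sum_{a\in\mathcal A_q}w_a\mathcal R(a)$ for some rational $w_a\ge0$ of size $\mathcal O(\|g\|)$.*

**Proof.** Let $\mathcal C$ be the convex cone generated by all the tuples $\mathcal R(a)$ with $a$ rational. Let $m$ expose $y^k$, and consider $a(y)=\epsilon+m^\top(y-y^k)$. As $\epsilon\to0$, the tuple $\epsilon^2\mathcal R(a)/m^\top(y^{k+1}-y^k)$ tends to the tuple with $-m$ in position $k$ and zeros elsewhere.

Thus $\overline{\mathcal C}$ contains $-\mathcal E$, where $\mathcal E$ is the open set of tuples whose $k$th entry exposes $y^k$ for every $k$. By Lemma 3.2, $\mathcal C$ also contains a point of $\mathcal E$. Hence $\overline{\mathcal C}$ contains a neighbourhood of zero and is the whole space. Since $\mathcal C$ is convex, it is the whole space too.

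Now express each coordinate vector of this space, and its negative, as a finite nonnegative combination of generators. The coefficients can be taken rational, as they solve a rational linear system. The functions so used form $\mathcal A_q$. $\square$

**Theorem 3.4** *Let $h\in(0,1]$ be rational and let $p\ge(1+2/h)^2$ be an integer. Then (3.1) has a feasible cycle of least period $p$ for some rational problem (P). In particular, the least periods that occur for feasible cycles of Newton maps are exactly $1,9,10,11,\dots$*

**Proof.** By Lemma 3.3, we can add constraints to $\phi_0$ that cancel all the residuals $g_k$. The resulting iteration takes $z^k$ to $z^{k+1}$. The last claim follows from Theorem 3.1. $\square$

## 4 An attracting cycle of period nine

From now on, $h=1$, $p=9$ and $\gamma=3/2$. Let
$$\ell_k(z):=\frac1\lambda\sum_i\left(\frac{z_i}{z^k_i}-1\right),\qquad\lambda:=3+\gamma^{-8}.$$
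Then $-\nabla\phi_0(z^k)=\lambda\nabla\ell_k$. Since $\lambda\ell_k(z^{k+j})=(9-j)\gamma^j+j\gamma^{j-9}-9$, it follows from (3.2) that
$$\ell_k(z^k)=0,\qquad\ell_k(z^{k+1})=1,\qquad\ell_k(z^j)\ge1\quad(j\ne k). \tag{4.1}$$
We also regard $\ell_k$ as a function on $E\times\mathbb R^8$. Section 5 requires a cycle that attracts and that can also be left, so we first examine what happens without the added constraints.

**Lemma 4.1** *Under $N_{\phi_0}$, the point $N_{\phi_0}(z^0)$ converges within the relative interior of $T$.*

**Proof.** The Newton map is $z_i^+=z_i(2-\pi_i)$, where $\pi:=(e^\top z/\|z\|^2)z$. Let $s:=e^\top\pi=\|\pi\|^2$ and $\hat\pi_i:=\pi_i(2-\pi_i)$. Then $z^+$ is proportional to $\hat\pi$, we have $e^\top\hat\pi=s$, and
$$\pi^+=\sigma\hat\pi,\qquad s^+=\sigma s,\qquad\text{where }\sigma:=s/\|\hat\pi\|^2.$$
If all $\pi_i\in(0,2)$, then all $\hat\pi_i\in(0,1]$. Together with the Cauchy–Schwarz inequality, this gives $1\le\sigma\le9/s$.

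At $z^0$ we have $\pi_i=\gamma^i(\gamma+1)/(\gamma^9+1)$. To four decimals,
$$\hat\pi=(0.1227,\ 0.1811,\ 0.2649,\ 0.3821,\ 0.5388,\ 0.7310,\ 0.9227,\ 0.9931,\ 0.6101).$$
Hence the first iterate is interior to $T$, with $1.43<\sigma<1.45$ and $s^+>6$. By induction, $s>6$ and $0<\pi_i\le3/2$ at this iterate and at all later ones.

Suppose that $z\in T$ and that all $\pi_i\le3/2$. If $\pi_{i+1}>\pi_i$, then $\hat\pi_{i+1}/\hat\pi_i<\pi_{i+1}/\pi_i\le\gamma$. If $\pi_{i+1}\le\pi_i\le1$, then $\hat\pi_{i+1}/\hat\pi_i\le1$. In the remaining case $\hat\pi_i\ge3/4$, so the ratio is at most $4/3$. Thus $z^+$ is interior to $T$. Finally, $z^+\ge z/2$, and Lemma 2.1 gives convergence to the minimizer of $\phi_0$, which is the barycentre of $T$. $\square$

**Proposition 4.2** *For any $\eta>0$, there exist a rational barrier $\psi$ on $E\times\mathbb R^8$ and a rational $\kappa>0$ with the following properties.*

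*i) The points $y^k=(z^k,0)$ form a feasible cycle of $N_\psi$, and the Jacobians $J_k:=DN_\psi(y^k)$ satisfy $\|J_8\cdots J_0\|\le\eta$.*

*ii) The unique solution $y^*$ of*
$$R_\psi(y^0,y^*)=\kappa\,\ell_0(y^*)\nabla\ell_0 \tag{4.2}$$
*converges within an open set on which all the $\ell_k$ and all members of $\mathcal A_8$ are positive.*

**Proof.** Equation (4.2) is linear, with the positive definite matrix $\nabla^2\psi(y^0)+\kappa\nabla\ell_0\nabla\ell_0^\top$. Its solution depends continuously on the gradient and Hessian of the barrier at $y^0$.

For $k=1,2$, fix an invertible rational $8\times8$ matrix $\Xi_k$ whose rows expose $z^k$. Let $U\subset E$ be the open set on which all of the following are positive: the components $z_i$, the $\ell_k$, the functions $g_k^\top(z-z^k)$, the components of $\Xi_k(z-z^k)$, the members of $\mathcal A_0$, and the members of $\mathcal A_8$ restricted to $E\times\{0\}$. Then $U$ contains all of $T$ except its vertices. By Lemmas 4.1 and 2.2, the point $z_\alpha:=z^0+\alpha(z^1-z^0)$ converges within $U$ under $N_{\phi_0}$ for some small rational $\alpha>0$. Set $\kappa:=\lambda(1-\alpha)/\alpha$.

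*Creating the cycle.* For a small rational $\epsilon>0$, add to $\phi_0$ the nine constraints $\epsilon+g_k^\top(z-z^k)$, with weights $\epsilon^2/g_k^\top(z^{k+1}-z^k)$. The residuals along the cycle become $\mathcal O(\epsilon)$. Cancel them by Lemma 3.3, using weights $\mathcal O(\epsilon)$. The $z^k$ now form a cycle.

As $\epsilon\to0$, the gradient at $z^0$ tends to $-\lambda\nabla\ell_0$, and the Hessian tends to a positive definite matrix $H$. Since $z^1$ is the image of $z^0$, we have $H(z^1-z^0)=\lambda\nabla\ell_0$. The limit of (4.2) is $H(z^1-z)=\kappa\ell_0(z)\nabla\ell_0$, whose solution is $z_\alpha$. By Lemma 2.2 ii), the solution $z^*$ of (4.2) converges within $U$ when $\epsilon$ is small. Fix such an $\epsilon$, and let $H_k,G_k$ be the matrices (2.4) of the resulting barrier at $z^k$.

*Making it attract.* Introduce $v\in\mathbb R^8$ and the constraints $1\pm v_i$, with weights $1/2$. At $v=0$, they contribute the block $I$ to $H$ and zero to $G$. Let
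$$P:=H_1^{-1}(G_1+\Xi_1^\top\Xi_1),\qquad M:=-\Xi_2^{-\top}(G_2+\Xi_2^\top\Xi_2)P\,\Xi_1^{-1},$$
and let $Q_1:=[\,\Xi_1\ \ I\,]$ and $Q_2:=[\,\Xi_2\ \ M\,]$. For $k=1,2$ and each row $m^\top$ of $Q_k$, add the constraint
$$\epsilon'+m^\top(y-y^k)\quad\text{with weight}\quad\frac{(\epsilon')^3}{2m^\top(y^{k+1}-y^k)},$$
where $\epsilon'>0$ is small and rational. This constraint contributes exactly $mm^\top$ to $G$ at $y^k$. All its other contributions to the residuals, gradients and matrices (2.4) along the cycle are $\mathcal O(\epsilon')$. Restore the cycle by Lemma 3.3, using weights $\mathcal O(\epsilon')$.

In the limit $\epsilon'\to0$, the only change to the matrices (2.4) is thus the addition of $Q_k^\top Q_k$ to $G$ for $k=1,2$. We follow a vector through the limiting Jacobians. The matrix $J_0$ maps it to some $(\zeta,0)$, which $J_1$ maps to $(P\zeta,\Xi_1\zeta)$. The first block of its image under $J_2$ is
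$$H_2^{-1}\left[(G_2+\Xi_2^\top\Xi_2)P+\Xi_2^\top M\Xi_1\right]\zeta=0,$$
and $J_3$ annihilates the second block. Hence $J_3J_2J_1J_0\to0$, while the other Jacobians remain bounded. This proves i).

The solution of (4.2) tends to $(z^*,0)$. The functions $m^\top(y-y^k)$ and the members of $\mathcal A_8$ are positive on a neighbourhood of $U\times\{0\}$. So ii) follows from Lemma 2.2 ii). $\square$

**Theorem 4.3** *For every $\theta\in(0,1)$, there exist a problem (P) with a bounded 16-dimensional feasible set, and $\mu^0>0$, with the following property. Under the Newton map for $\mu=\theta\mu^0$, all feasible points sufficiently close to $x(\mu^0)$ have feasible orbits that tend to an attracting cycle of period nine.*

**Proof.** Take $\psi$ with $\eta=1/4$, and centre it at $y^0$. By (2.5), the new Newton map tends to $N_\psi$ in $C^1$ near the cycle as $W\to\infty$. For large $W$, its ninth iterate is a contraction of a small ball around $y^0$ into itself, and the intermediate iterates stay near the $y^k$. $\square$

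On these orbits, the ratios $x_i^{l+1}/x_i^l$ are bounded away from zero. Limiting each step to a fixed fraction of the distance to the boundary therefore does not prevent the cycling, if the fraction is close enough to one.

## 5 Computing with the Newton map

Let $\psi$ be given by Proposition 4.2, with $\eta\le1/2$. We append nine *registers* $u^{(0)},\dots,u^{(8)}\in\mathbb R^q$. While $y$ moves from $y^k$ to $y^{k+1}$, a prescribed function of $u^{(k)}$ will be written into $u^{(k+1)}$, and the other registers will be erased.

Let $\delta>0$ be small and rational. Each register component receives the *box constraints* $1\pm\delta^9u^{(k)}_i$, with weights $1/2$. In the variable $w=\delta^9u^{(k)}_i$, such a pair on its own has Hessian $(1+w^2)/(1-w^2)^2$ and Newton map
$$w\mapsto2w^3/(1+w^2). \tag{5.1}$$

A *gate of layer $k$* consists of a target index $i$, an affine function $t$ on $\mathbb R^q$, a coefficient $\beta$ and a number $\omega>0$, all rational. It contributes the constraint
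$$\ell_k(y)+\delta^9t(u^{(k)})-\beta u_i^{(k+1)}\quad\text{with weight}\quad\delta^{36}\omega. \tag{5.2}$$
Summing over the gates of layer $k$ with target $i$, we define the *layer map*
$$F_k(u)_i:=\frac{\sum\omega\beta\,t(u)^{-2}}{1+\sum\omega\beta^2t(u)^{-2}}. \tag{5.3}$$

Let $B\ge2$ bound $q$, the number of gates, and the absolute values of all gate data. In this section, $\mathcal O(s)$ denotes a quantity of norm at most $B^Cs$, where $C$ depends only on $\psi$ and, in Section 5.3, on $\theta$. We assume that $\delta\le B^{-C'}$ for a sufficiently large constant $C'$ of the same kind.

### 5.1 A change of variables

At time $k$, we use coordinates $(\zeta,\xi^{(0)},\dots,\xi^{(8)})$ defined by
$$y=y^k+\delta^{17}\zeta,\qquad u^{(k)}=\xi^{(k)},\qquad u^{(k+1)}=\delta^{17}\xi^{(k+1)},\qquad u^{(j)}=\delta\xi^{(j)}\ \text{ otherwise}. \tag{5.4}$$
A point is *admissible at time $k$* if these blocks have norm at most $B$, if $t(\xi^{(k)})\ge1/B$ for the gates of layer $k$, and if $\beta\xi_i^{(k)}\le1/2$ for the gates of layer $k-1$.

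**Lemma 5.1** *A point that is admissible at time $k$ is strictly feasible. In the coordinates of time $k+1$, its Newton image satisfies*
$$\zeta^+=J_k\zeta+\mathcal O(\delta),\qquad\xi^{(k+1)+}=F_k(\xi^{(k)})+\mathcal O(\delta^8),\qquad\xi^{(j)+}=\mathcal O(\delta)\quad(j\ne k+1). \tag{5.5}$$
*For fixed gates, the error terms and all their derivatives tend to zero with $\delta$, uniformly on compact subsets of the interior of the admissible set.*

**Proof.** By (4.1), a gate of layer $k$ has value $\delta^9(t+\mathcal O(\delta^8))>0$, where $t=t(\xi^{(k)})$. Every other gate has value at least $1/2-\mathcal O(\delta)$. The box constraints and those of $\psi$ are also positive, so the point is strictly feasible.

Let $Z:=1+\|\zeta^+\|+\|u^+\|$. We list the contributions to the residual (2.3).

- The barrier $\psi$ contributes $\delta^{17}\nabla^2\psi(y)\,(J_k\zeta-\zeta^++\mathcal O(\delta^{17}))$ to the $y$ block.
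- The box constraints contribute $-\delta^{18}(u^++\mathcal O(\delta^{18}Z))$ to the register block, by (5.1).
- The gates outside layer $k$ contribute $\mathcal O(\delta^{36}Z)$.
- A gate of layer $k$ has value $1-\beta u_i^{(k+1)+}+\mathcal O(\delta^9Z)$ at the new point. It contributes its gradient multiplied by
$$-\delta^{18}\left[\omega t^{-2}\left(1-\beta u_i^{(k+1)+}\right)+\mathcal O(\delta^8Z)\right]. \tag{5.6}$$

This gradient has the blocks $\nabla\ell_k$ for $y$, $\delta^9\nabla t$ for $u^{(k)}$, and $-\beta$ for $u_i^{(k+1)}$. Setting the total residual to zero gives
$$\zeta^+=J_k\zeta+\mathcal O(\delta Z),\qquad u^{(k+1)+}=F_k(\xi^{(k)})+\mathcal O(\delta^8Z),\qquad u^{(k)+}=\mathcal O(\delta^9Z),$$
and $u^{(j)+}=\mathcal O(\delta^{18}Z)$ for all other $j$, including $j=k+2$. Hence $Z\le\mathcal O(1)+\mathcal O(\delta Z)$. Thus $Z=\mathcal O(1)$, and (5.5) follows.

Now divide the $y$ block of the Newton equation by $\delta^{17}$ and the register block by $\delta^{18}$. We obtain a linear system for $(\zeta^+,u^+)$ whose coefficients are rational in $(\zeta,\xi,\delta)$ and regular at $\delta=0$. Its matrix is invertible at $\delta=0$, so its solution is analytic there. By the estimates above, it remains analytic after the rescaling (5.4). This proves the claim about derivatives. $\square$

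### 5.2 On approximating a prescribed map

**Theorem 5.2** *Let $F:\mathbb R^q\to\mathbb R^q$ be smooth, let $r\ge0$ be an integer, and let $\varepsilon>0$. There exist a rational problem (P) and affine coordinates $(u,v)\in\mathbb R^q\times\mathbb R^{8q+16}$ on $\{Ax=b\}$ with the following property. The points of $\Omega:=[-1,1]^q\times\{\|v\|\le1\}$ and their first nine Newton iterates are strictly feasible, and the ninth iterate is within $\varepsilon$ of $(u,v)\mapsto(F(u),0)$ in $C^r(\Omega)$.*

**Proof.** Let $\mathcal Q$ be a cube whose interior contains $[-1,1]^q$ and its image under $F$. Consider the functions $t(u)=1+a^\top u$, with $a$ rational and so small that $t>1/2$ on $\mathcal Q$. Every monomial is a multiple of a derivative of $t^{-2}$ with respect to $a$ at $a=0$. Taking difference quotients, as in [11], we see that rational combinations $\sum_jc_jt_j^{-2}$ are dense among the polynomials in $C^r(\mathcal Q)$. Hence they are dense among the smooth functions.

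Given such a combination, take gates with $\beta_j=\beta\operatorname{sign}(c_j)$ and $\omega_j=|c_j|/\beta$. As $\beta\to0$, the expression (5.3) tends to the combination in $C^r(\mathcal Q)$, and eventually $|\beta u_i|<1/2$ on $\mathcal Q$.

We may thus let $F_0$ approximate $F$, and let $F_1,\dots,F_8$ approximate the identity. Take $B$ large, and use the coordinates of time zero with $u=\xi^{(0)}$. By Lemma 5.1, the first nine iterates are admissible for small $\delta$. As $\delta\to0$, the ninth tends in $C^r(\Omega)$ to the map with blocks $F_8\circ\dots\circ F_0(u)$, $J_8\cdots J_0\zeta$ and zero. It remains to have chosen $\eta$ small enough in Proposition 4.2. $\square$

For example, let $q=1$, $F(u)=5u^2-2$ and $\varepsilon=1/2$. Consider a curve in $\Omega$ that joins the faces $u=\pm1$. For either sign, it has a subcurve with $\pm u\in[1/4,1]$ whose image under the ninth iterate is again such a curve. By compactness, every infinite sequence of signs is realized, at the times $0,9,18,\dots$, by some feasible orbit. Feasible orbits can therefore be chaotic.

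### 5.3 The complexity of the domain of attraction

**Theorem 5.3** *Fix a rational $\theta\in(0,1)$. The following problem is PSPACE-hard. The input is a rational problem (P) with bounded feasible set, a rational $\mu^0>0$, and a rational point $x^0=x(\mu^0)$ whose orbit under the Newton map for $\mu=\theta\mu^0$ is promised to be feasible. The question is whether this orbit converges to $x(\mu)$.*

**Proof.** We take $\psi$ with $\eta=1/2$ and proceed in five steps.

*Step 1: a Boolean network.* Consider a deterministic polynomial-space machine and an input word. Encode configurations by bits. Let the first bit, the *flag*, equal one exactly in accepting configurations, and let such configurations be fixed.

The transition function has a layered circuit of polynomial size, built from AND, OR, NOT and copying. Identify its output layer with its input layer, and update all layers simultaneously. Initialize the input layer with the initial configuration, and the intermediate layers with the values computed from it. If the depth is $D$, then at time $l$ the input layer holds configuration number $\lceil l/D\rceil$. Thus the flag is always zero if the word is rejected, and is eventually always one if it is accepted. Each bit is updated by a rule $\Phi(u_a+u_b)$, where $\Phi:\{0,1,2\}\to\{0,1\}$ and possibly $a=b$.

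*Step 2: the linear program.* We realize each rule by gates with $t=m+s$, where $s=u_a+u_b$ and $m$ is a positive integer. We require (5.3) to have value $\Phi(j)$ and derivative zero at $s=j$, for $j=0,1,2$. Equivalently,
$$\sum\omega\beta\,(1-\beta\Phi(j))\,(m+s)^{-2}$$
must have value $\Phi(j)$ and derivative zero at $s=j$. These are six linear equations in the unknowns $\omega|\beta|$.

The values and derivatives of the functions $(m+s)^{-2}$ at $0,1,2$ span $\mathbb R^6$. Indeed, a combination of the $(m+j)^{-2}$ and $(m+j)^{-3}$ that vanishes for all $m$ has zero coefficients. Choose six values of $m$ that give a basis, and use each with both signs of $\beta$. At $|\beta|=0$, the twelve columns of the system positively span $\mathbb R^6$, and so they do for some small rational $|\beta|\in(0,1/4]$. A nonnegative rational solution therefore exists, and we omit the gates with $\omega=0$. These data depend only on $\Phi$.

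We add a component $u_*$ that no gate reads. It is written by the single gate $t=1+u_1$, $\beta=1/2$, $\omega=2$, where $u_1$ is the flag. By (5.3), it receives $2/3$ when the flag is zero and $2/9$ when the flag is one. The quantity $\sigma:=(9u^{(0)}_*-2)/4$ correspondingly receives one or zero.

Use these gates in all nine layers, with $B$ a sufficiently large constant multiple of $q$. Add the *switch*
$$\ell_0(y)+\delta^{10}\sigma+\delta^{16}\quad\text{with weight}\quad\kappa\delta^{32}. \tag{5.7}$$
By Lemma 3.3, add also *corrections* from $\mathcal A_8$ whose residual along the cycle is $\kappa\delta^{12}\nabla\ell_0$ for $k=0$ and zero otherwise. Their weights are fixed multiples of $\delta^{12}$.

The starting point has $y=y^0$. Its register $u^{(0)}$ holds the initial bits and $u^{(0)}_*=2/3$, and its other registers vanish. Centre the problem at this point, with $W=\delta^{-45}$. Here $\nabla L=\mathcal O(1)$. The centring constraint equals $1+\mathcal O(\delta^{36})$ on the whole domain, and the last term of (2.5) is $\mathcal O(\delta^{36}Z)$ for each choice of $Z$ below. That term is absorbed in our estimates.

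We take $1/\delta$ to be an integer that is polynomial in $q$. After clearing denominators, all weights are polynomially bounded. Hence (P) can be written down in polynomial time.

*Step 3: the simulation.* We claim that (5.5) still holds at times $k\ne0$, and also at time zero when $\sigma=1+\mathcal O(\delta^8)$. Let $Z$ be as in Lemma 5.1. The corrections contribute their prescribed residual, up to $\mathcal O(\delta^{29}Z)$, and only to the $y$ block.

For $k\ne0$, the switch has value at least $1/2$. It contributes $\mathcal O(\delta^{32}Z)$ to the $y$ block and $\mathcal O(\delta^{42}Z)$ to the registers. For $k=0$, its value is $\delta^{10}(1+\mathcal O(\delta^6))$, and its next value is $1+\mathcal O(\delta^{10}Z)$. It contributes its gradient multiplied by $-\kappa\delta^{12}+\mathcal O(\delta^{18}Z)$. In the $y$ block, the corrections cancel the leading term. In the registers, the switch changes only the estimate of $u_*^{(0)+}$, to $\mathcal O(\delta^4Z)$. This proves the claim.

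Since $\|J_8\cdots J_0\|\le1/2$, (5.5) keeps $\zeta=\mathcal O(\delta)$. Let $\epsilon_l$ be the largest error in a simulated bit at time $l$. The derivatives prescribed in Step 2 give $\epsilon_{l+1}\le\mathcal O(\epsilon_l^2)+\mathcal O(\delta^8)$. Thus $\epsilon_l=\mathcal O(\delta^8)$ uniformly in $l$, the same holds for the error in $u_*$, and the iterates remain admissible.

If the word is rejected, this continues forever, and the orbit is feasible and does not converge. If it is accepted, the orbit reaches a time divisible by nine at which $\sigma=\mathcal O(\delta^8)$.

*Step 4: leaving the cycle.* At the first such time, the switch has value $\delta^{16}(1+\mathcal O(\delta))>0$. Let $Z$ now be one plus the norms of $y^+$, of $\delta^9u_*^{(0)+}$ and of the remaining components of $u^+$.

The switch contributes its gradient multiplied by $-\kappa\ell_0(y^+)+\mathcal O(\delta Z)$. The corrections contribute $\mathcal O(\delta^{12}Z)$ to the $y$ block, and the gates outside layer zero contribute $\mathcal O(\delta^{27}Z)$. For layer zero, (5.6) holds with $\ell_0(y^+)$ in place of $1$. The $y$ block is therefore (4.2), up to $\mathcal O(\delta Z)$. Solving block by block gives $Z=\mathcal O(1)$ as before, and
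$$y^+=y^*+\mathcal O(\delta),\qquad u^{(1)+}=\ell_0(y^+)F_0(u^{(0)})+\mathcal O(\delta^8),\qquad\delta^8u_*^{(0)+}=-\tfrac94\kappa\ell_0(y^*)+\mathcal O(\delta).$$
All other register components are $\mathcal O(\delta^9)$.

Let $K$ be the compact set that Lemma 2.2 i) provides for $y^*$ and the open set of Proposition 4.2 ii). Let $c_0>0$ be a lower bound for all the $\ell_k$ on $K$. The component $u_*^{(0)+}$ is large, but it is negative, and the only gate containing it has $\beta>0$. Also, $\beta F_0(u^{(0)})_i\le1/2$ for the gates of layer zero. Hence the new point satisfies the following conditions:

a) $y\in K$, and all gates and the switch have value at least $c_0/3$;

b) $-\mathcal O(\delta)\le\delta^9u_*^{(0)}\le\mathcal O(\delta^{18})$, and all other register components are $\mathcal O(1)$.

In particular, it is strictly feasible.

*Step 5: convergence.* At a point satisfying a) and b), let $Z:=1+\|y^+\|+\delta^9\|u^+\|$. The gates and the switch contribute $\mathcal O(\delta^{27}Z)$, and the corrections contribute $\mathcal O(\delta^{12}Z)$ to the $y$ block. Thus $Z=\mathcal O(1)$. For each $w=\delta^9u_i^{(k)}$, we obtain
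$$y^+=N_\psi(y)+\mathcal O(\delta^{12}),\qquad w^+=\frac{2w^3}{1+w^2}+\mathcal O(\delta^{18}).$$
By Lemma 2.2 i), $y^+\in K$. The second relation preserves b), and it leaves every gate of layer $k$ at least $\ell_k(y^+)-\mathcal O(\delta^9)$. The switch is at least $\ell_0(y^+)-\mathcal O(\delta^2)$. So a) and b) hold forever, and the orbit is feasible.

After three such steps, all registers are $\mathcal O(\delta^9)$. Choose $r$ so that the $\ell_k$, the corrections and the constraints of $\psi$ vary by a factor of at most two within distance $r$ of the minimizer of $\psi$. This $r$ depends only on $\psi$. By Lemma 2.2 i), $y$ eventually stays within that distance. From then on, every constraint retains at least a third of its value at each step, and Lemma 2.1 gives convergence to $x(\mu)$.

The orbit is thus always feasible, and it converges if and only if the word is accepted. $\square$

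**Corollary 5.4** *Fix a rational $\theta\in(0,1)$. For every positive integer $s$, there is an instance as in Theorem 5.3, of size polynomial in $s$, whose orbit is feasible and converges to $x(\mu)$, but has Newton decrement $\|X^{-1}n_\mu(x)\|>1$ at each of its first $2^s$ points.*

**Proof.** Apply the construction to a machine that counts to $2^s$ and then accepts. During the simulation, eight components of $z$ grow by a factor close to $3/2$ at every step. Each is a variable of (P), so $\|d\|^2>1$. $\square$

## 6 Conclusions

Strict feasibility of all the iterates does not force Newton's method on the logarithmic barrier to converge. The shortest nontrivial cycle has period nine, feasible orbits can be chaotic, and it is PSPACE-hard to distinguish the convergent ones from the others. The proximity conditions in [3, 15] therefore do more than keep the iterates positive.

Our constructions do not minimize the number of constraints, and the polynomial in Theorem 5.3 has high degree. We have not determined the largest fraction of the step to the boundary that guarantees convergence, nor whether membership of the domain of attraction is decidable.
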